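# Sampling Nearly Matches Every Data Structure for Visualizing Averages of Ad Hoc Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate visualization systems estimate group averages from samples. We ask whether a cleverer data structure could do much more with the same I/O. Values lie in $[0,1]$, guarantees are worst-case, and the $k$ groups are arbitrary sets of $\Omega(\log(k/\delta))$ tuples, revealed at query time. The data structure may use any encoding, replication and memory-resident synopsis. It has at least one bit of space per tuple, and a page can hold an address.

Measure the error of a chart by any seminorm. Assume that the seminorm ignores a common shift of the bars, or that the groups' nominal sizes total at most half the table. If some data structure achieves error $r$ with probability $1-\delta$ in $T$ page reads, then pages of random one-bit samples, in the same space, achieve error $O(r)$ in $O(T)$ reads. This holds up to two additive terms: the reads for $O(\log(k/\delta))$ samples per group, and the error of a sample as large as the table. All constants are universal.

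For large groups, we also determine the page cost of ordering bars at a given small resolution, up to constant factors in cost and resolution. For exact ordering we give gap-dependent bounds that agree up to logarithmic terms. The main tool transfers change-of-measure lower bounds from samplers to arbitrary data structures.

## 1 Introduction

Suppose an analyst uploads a list that assigns some customers to cohorts, and asks for a bar chart of

`SELECT COHORT, AVG(SPEND) FROM CUSTOMERS JOIN MYLIST USING (ID) GROUP BY COHORT`

The system has had unlimited time to prepare the spending column, but it has never seen the list. How many pages must it read before the chart looks right?

Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld [1] proposed sampling each group only until the order of the bars is certain. Their algorithm, IFocus, takes $O(\sum_i \eta_i^{-2}(\log(k/\delta)+\log\log(1/\eta_i)))$ samples, where $\eta_i$ is the distance from bar $i$ to the nearest other bar. They proved a nearly matching lower bound on instances with equal gaps.

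That bound counts tuples, whereas storage delivers pages. It concerns one visual property. Above all, it compares samplers only with other samplers. A page could instead hold sketches, partial sums, codewords or a learned model, each depending on the entire column.

We show that for ad hoc groups these alternatives gain essentially nothing. Our results are:

1. **Every seminorm (Theorem 1).** One layout of random samples competes with every data structure, under the conditions and up to the additive terms given in the abstract. This covers accuracy of bar heights, differences and trends, and of the weighted sums shown in stacked charts and treemaps.
2. **A transfer theorem (Theorem 2).** On natural random instances, $T$ reads from any data structure distinguish nearby vectors of averages no better than a sample that our layout delivers in $O(T)$ reads, up to a constant factor in KL divergence.
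3. **Ordering (Theorems 3 and 4).** For large groups, we obtain matching page bounds for ordering at a small resolution, and nearly matching ones for exact ordering.

For example, take $k$ large groups, each a fraction $p$ of the table, with no synopsis and $P\ge(k\ln(k/\delta)/r^2)^2$ pages of $B$ bits. The best data structure orders the bars at resolution $r\le1/200$ in

$$\Theta\left(\left\lceil \frac{k\ln(k/\delta)}{r^2}\cdot\frac{\ln\left(1+\frac{\ln P}{kpB}\right)}{\ln P}\right\rceil\right)\tag{1}$$

reads. When a typical page holds one relevant tuple, this is a factor $\Theta(\log P/\log\log P)$ below one read per sample, and no encoding does better.

## 2 Formal Problem Description

### 2.1 Visualization Setting

**Table and query.** The table is a vector $y\in[0,1]^N$. A query is a labeling $x\in\{0,\dots,k\}^N$, where label $0$ means "filtered out". Group $i\ge1$ has $n_i$ tuples and average $\mu_i$.

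A *profile* is a vector of positive fractions $p_1,\dots,p_k$ with $p_0=1-\sum_{i\ge1}p_i\ge0$. A query *has profile $p$* if $|n_i-p_iN|\le p_iN/2$ for all $i\ge1$.

**Visual error.** The error of estimates $\nu$ is $\|\nu-\mu\|$, for a seminorm on $\mathbb R^k$. Examples are $\max_i|z_i|$ for heights, $\max_{i,j}|z_i-z_j|$ for comparisons, and $\max_i|z_{i+1}-z_i|$ for trends. The largest error in any fixed family of weighted sums is another.

The seminorm is *admissible* for $p$ if $\|\mathbf 1\|=0$ or $p_0\ge1/2$. Some such condition is needed, because a data structure can memorize the average of the whole table.

### 2.2 Query Processing

A *store* encodes $y$ in $P$ pages of $B$ bits and $M$ bits of memory. The encoding is an arbitrary function of $y$ and a public random string. The query algorithm sees $x$, the string and the memory, and reads pages adaptively. Only reads are charged. This is the cell-probe model. Free access to $x$ plays the role of the in-memory bitmaps of [1].

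Throughout, $PB\ge N$, $B\ge\ln(eP)$, $k\ge2$ and $\delta\le1/20$. We write $\ell=\ln(k/\delta)$ and $\ln_+=\max(\ln,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $|z|$ is the Euclidean norm.

### 2.3 Characterizing Performance

**Cost of a sample.** A demand $m\in\mathbb R_{\ge0}^k$ is *affordable with $T$ reads*, for $1\le T\le P$, if

$$\sum_{i=1}^k s_i\ln_+\frac{s_i}{p_iTB}\le T\ln\frac{eP}{T},\qquad s_i=\max(m_i-p_iM,0).\tag{2}$$

It is affordable with zero reads if every $s_i=0$. The left side measures how unusual $T$ random pages must be to meet the demand. The right side measures the freedom in choosing them.

The set $\mathcal A_T$ of affordable demands is compact, convex and closed downward, and it grows with $T$. Let $\Phi(m)$ be the least $T$ with $m\in\mathcal A_T$, or $\infty$ if there is none. If all $m_i\le p_iN$, then (2) gives $\Phi(m)\le\min(P,\lceil\sum_i m_i\rceil)$.

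**Error of a sample.** Let $G$ be a standard Gaussian vector. With coordinatewise division, define

$$R(m)=\mathbb E\left\|G/\sqrt m\right\|+\sqrt{\ln(1/\delta)}\,\max_{|z|\le1}\left\|z/\sqrt m\right\|.$$

As a function of $1/\sqrt m$, this is a seminorm invariant under sign changes. Hence $R$ is nonincreasing in each $m_i$, and $R(\min(m,m'))\le R(m)+R(m')$.

**Fact 1.** *If each $\nu_i$ averages a fixed number, at least $m_i$, of independent bits of mean $\mu_i$, then $\|\nu-\mu\|\le CR(m)$ with probability at least $1-\delta/3$.*

Indeed, symmetrization and contraction give $\mathbb E\|\nu-\mu\|\le\sqrt{2\pi}\,\mathbb E\|G/\sqrt m\|$. The error is a convex function of the bits, with Lipschitz constant $L\le\max_{|z|\le1}\|z/\sqrt m\|$. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$ [2].

### 2.4 Formal Problem

**Problem 1.** For every table and every query of profile $p$, with probability at least $1-\delta$, output $\nu$ with $\|\nu-\mu\|\le r$ within $T$ reads.

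Define $R^*(T)=\min_{m\in\mathcal A_T}R(m+\ell\mathbf 1)$.

> **Theorem 1 (Optimality of Sampling).** Let the seminorm be admissible, let $0\le T\le P$, and suppose $p_iN\ge C\ell$ for all $i\ge1$.
>
> (a) Every store that solves Problem 1 has $r+R(pN)\ge cR^*(T)$.
>
> (b) The random store of Section 3.1 solves it with error $C(R^*(T)+R(pN))$ in $O(T+\Phi(C\ell\mathbf 1))$ reads.

The term $R(pN)$ decreases as $N^{-1/2}$. The term $\Phi(C\ell\mathbf 1)$ is $O(k\ell)$, regardless of the accuracy sought.

## 3 The Algorithm and Its Analysis

### 3.1 The Random Store

Treat each of the $M+PB$ bits as a *slot*. Each slot independently picks a uniform tuple $j$ and holds a bit that equals $1$ with probability $y_j$. The query algorithm knows the label of every slot without reading anything. The layout depends on neither the seminorm nor the profile.

Given the labels, the bits are independent, and those labeled $i$ have mean $\mu_i$. Our algorithms choose pages using only labels, their own coins and bits already seen. We may therefore imagine an infinite *tape* of independent Bernoulli$(\mu_i)$ bits for each group, independent of the labels. Slots are filled from the tapes when first seen. Thus preferring pages rich in relevant labels introduces no bias.

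### 3.2 Correctness and Read Complexity

**Lemma 1 (Fetching).** *Let $m\in\mathcal A_T$, where each $m_i$ is zero or lies in $[4,p_iN]$. On a query of profile $p$, the random store obtains at least $m_i/8$ samples of every group in $O(T)$ reads, except with probability $2\sum_{i:m_i>0}e^{-m_i/32}$.*

*Proof.* Put $\hat p_i=n_i/N$ and $d_i=m_i/4$. We need $d_i/2$ samples of group $i$. A binomial variable of mean at least $d$ falls below $d/2$ with probability at most $e^{-d/8}$.

If $m_i\le2p_iM$, the memory holds at least $d_i$ such samples in expectation, which suffices. This covers $T=0$. For the remaining groups, set $\kappa_i=d_i/(\hat p_iTB)$ and $\rho=P/T$. They have $d_i\le s_i/2$, so (2) gives

$$\sum_i d_i\ln_+\kappa_i\le T\ln(e\rho).\tag{3}$$

All the pages together hold at least $d_i$ samples in expectation. If $\rho\le2^{22}$, read them all. Otherwise, divide the groups into three classes.

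**Common groups: $\kappa_i\le16$.** Read the first $16T$ pages. The expected count is at least $d_i$.

**Rare groups: $\kappa_i>\rho^{1/4}$.** By (3), their $d_i$ sum to at most $8T$. Read one page per sample. This fails only if the entire store has too few samples.

**Intermediate groups.** Define a distribution $\lambda$ on labels by $\lambda_i=d_i/(16TB)\ge\hat p_i$ for these groups. By (3), their total mass is at most $1/16$. Give the remaining mass to the other labels in proportion to $\hat p$.

For a page, let $L$ be the sum of $\ln\kappa_i$ over its slots with intermediate labels. Let $\Lambda\le e^L$ be the likelihood ratio of its labels under $\lambda^B$ versus $\hat p^B$. Under $\lambda^B$, inequality (3) gives $\mathbb EL\le\frac18\ln\rho$.

Mark each page having $L\le\frac12\ln\rho$ with probability $\Lambda/\sqrt\rho$, and read the first $320T$ marked pages. By Markov's inequality, the expected number of marked pages is at least $\frac34T\sqrt\rho$. This exceeds both $640T$ and every intermediate $d_i$. So there are too few with probability at most $e^{-d_i/8}$, for any intermediate $i$.

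Marked pages are independent, with law $\lambda^B$ conditioned on $L\le\frac12\ln\rho$, an event of probability at least $3/4$. Fix an intermediate $i$. Let $Q$ count its slots on a marked page, and put $h=B\lambda_i$. We claim that $\mathbb Ee^{-Q}\le e^{-h/20}$.

- If $h\ge1$, then $\mathbb Ee^{-Q}\le\frac43e^{-(1-1/e)h}$, which suffices.
- Suppose $h<1$. Under $\lambda^B$, condition on one slot having label $i$. That slot adds at most $\frac14\ln\rho$ to $L$. With probability at least $1/2$, the others add at most as much. Hence $\mathbb EQ\ge h/2$. Also $\mathbb EQ^2\le\frac43(h+h^2)\le\frac83h$. Cauchy–Schwarz gives $\Pr[Q\ge1]\ge3h/32$, and the claim follows.

The total $Q'$ over $320T$ marked pages therefore has $\mathbb Ee^{-Q'}\le e^{-d_i}$. So $\Pr[Q'<d_i/2]\le e^{-d_i/2}$. A union bound finishes the proof. ∎

*Proof of Theorem 1(b).* Let $m$ attain $R^*(T)$. Put $m'=\min(m,pN)$ and $L_0=32\ln(6k/\delta)$. Apply Lemma 1 to the coordinates of $m'$ that are at least $L_0$, and again to $L_0\mathbf 1$. Each call fails with probability at most $\delta/3$.

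Group $i$ receives at least $\max(m_i',L_0)/8\ge c\min(m_i+\ell,p_iN)$ samples. Apply Fact 1 to the corresponding prefixes of the tapes. ∎

### 3.3 Lower Bounds for Arbitrary Stores

The proof of Theorem 1(a) has three steps.

- **Step 1:** We bound how much a weak correlation between labels and values can reduce the probability of a product set.
- **Step 2:** We deduce that a store's output distinguishes nearby averages no better than an affordable sample does.
- **Step 3:** We show that an error vector with this property is at least as large as Gaussian noise, in every seminorm.

**Step 1.** The idea is to reveal the labels from left to right and the values from right to left.

**Lemma 2.** *Let $X$ be a random string of $n$ labels, and let $Z\in\{-1,1\}^n$ be independent of $X$. Their laws are otherwise arbitrary. Assign each label $i$ a number $|\theta_i|\le1/4$, and put*

$$t_j=\mathbb E[\theta_{X_j}\mid X_{<j}],\qquad b_j=\mathbb E[Z_j\mid Z_{>j}].$$

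*Then*

$$-\mathbb E_X\ln\mathbb E_Z\prod_j(1+\theta_{X_j}Z_j)\le-\sum_j\mathbb E[\theta_{X_j}Z_j]+\frac43\sum_j\mathbb E[\theta_{X_j}^2b_j^2+t_j^2].$$

*Proof.* Define

$$K_j=1+\theta_{X_j}Z_j\ge\tfrac34,\qquad F_j=1+(\theta_{X_j}-t_j)(Z_j-b_j)\ge0.$$

The factor $F_j$ depends only on $(X_{\le j},Z_{\ge j})$. It has conditional mean one given $(X_{<j},Z)$, and also given $(X,Z_{>j})$.

Integrating out $Z_1,Z_2,\dots$ in turn shows that $\mathbb E_Z\prod_jF_j=1$ for every $X$. Apply Jensen's inequality with this density. The left side of the lemma is at most

$$\sum_j\mathbb E\Big[F_j\ln\frac{F_j}{K_j}\prod_{l\ne j}F_l\Big]=\sum_j\mathbb E\Big[F_j\ln\frac{F_j}{K_j}\Big].$$

To obtain the equality, integrate out $X_n,\dots,X_{j+1}$ and then $Z_1,\dots,Z_{j-1}$. Each integration removes one factor.

Next,

$$F_j\ln(F_j/K_j)\le F_j(F_j/K_j-1)=(F_j-K_j)+(F_j-K_j)^2/K_j.$$

We have $K_j-F_j=\theta_{X_j}b_j+t_j(Z_j-b_j)$. Its mean is $\mathbb E[\theta_{X_j}Z_j]$. Its two summands are orthogonal, so its second moment is $\mathbb E[\theta_{X_j}^2b_j^2+t_j^2(1-b_j^2)]$. The lemma follows. ∎

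**Step 2.** For parameters $\mu=(\mu_0,\dots,\mu_k)$, let $\mathcal D_\mu$ draw the $N$ tuples independently. Each gets label $i$ with probability $p_i$, and then a Bernoulli$(\mu_i)$ value. We call the group averages of the resulting table the *realized* averages.

Fix $u\in[-2,2]^{k+1}$ with $\langle p,u\rangle=1$. For $\Delta\in\mathbb R^k$, set $\Delta_0=0$ and

$$\mu\oplus\Delta=\mu+\Delta-\langle p,\Delta\rangle u.$$

The last term preserves the expected average of the whole table.

> **Theorem 2 (Transfer).** Consider a store that always reads at most $T$ pages. Let $\mathcal O_\mu$ be the law of its output under $\mathcal D_\mu$. For every $\mu\in[1/4,3/4]^{k+1}$ there is a demand $m\in\mathcal A_T$ such that, simultaneously for all $\Delta\in[-1/50,1/50]^k$,
> $$\mathrm{KL}(\mathcal O_\mu\,\|\,\mathcal O_{\mu\oplus\Delta})\le C\sum_{i=1}^k m_i\Delta_i^2.$$

*Proof.* Let $\theta=4(\Delta-\langle p,\Delta\rangle u)$. Then $|\theta_i|\le1/4$ and $\langle p,\theta\rangle=0$. Write values as signs $2y_j-1$.

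*Reduction to independent inputs.* Declare each tuple *pinned* with probability $1/2$, and *free* otherwise. Labels always have law $p$. A pinned tuple with label $i$ gets a sign of mean $4\mu_i-2$. If the free signs have mean zero, we obtain $\mathcal D_\mu$. If they have mean $\theta_i$, we obtain $\mathcal D_{\mu\oplus\Delta}$.

Let $\Omega$ consist of the random string and the pinned tuples, including their positions, labels and values. Its law is the same in both cases. All laws and mutual informations below are conditional on $\Omega$. Expectations are under $\mathcal D_\mu$ and are finally averaged over $\Omega$.

Let $X$ and $Z$ be the free labels and signs. Under $\mathcal D_\mu$ they are independent and $Z$ is uniform. The alternative has relative density $\prod_j(1+\theta_{X_j}Z_j)$.

*The record of an execution.* Let $\Pi$ consist of the memory $U$, the set $J$ of pages read, and their contents. The event $\Pi=\pi$ is a product set. It says that $Z$ produces these contents, and that on these contents $X$ causes exactly $J$ to be read. So $X$ and $Z$ remain independent given $\Pi$.

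Put $a=T\ln(eP/T)\le TB$, with $a=0$ if $T=0$. Since $X$ is independent of $(Z,U)$,

$$I(Z;U)\le M\ln2,\qquad I(Z;\Pi\mid U)\le H(\Pi\mid U,X)\le TB\ln2,$$

$$I(X;\Pi)\le H(\Pi\mid Z)\le H(J)\le a.$$

The last inequality counts the subsets of at most $T$ pages.

Let $q_j$ be the law of $X_j$ given $(\Pi,X_{<j})$. Define

$$t_j=\langle q_j,\theta\rangle,\qquad b_j=\mathbb E[Z_j\mid\Pi,Z_{>j}],\qquad b_j^0=\mathbb E[Z_j\mid U,Z_{>j}].$$

The chain rule and Pinsker's inequality give

$$\mathbb E\sum_j(b_j^0)^2\le2M\ln2,\qquad \mathbb E\sum_j(b_j-b_j^0)^2\le2TB\ln2,\qquad \mathbb E\sum_j\mathrm{KL}(q_j\|p)\le a.\tag{4}$$

*The divergence.* The output is a function of $(\Omega,X,\Pi)$. The likelihood ratio of this triple, alternative over base, is the average of $\prod_j(1+\theta_{X_j}Z_j)$ over the law of $Z$ given $\Pi$.

Apply Lemma 2 given $\Pi$, and average over $\Pi$. The linear term vanishes because $\mathbb E[\theta_{X_j}Z_j]=0$. Thus

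$$\mathrm{KL}(\mathcal O_\mu\|\mathcal O_{\mu\oplus\Delta})\le\tfrac43\,\mathbb E\sum_j\left(\theta_{X_j}^2b_j^2+t_j^2\right).\tag{5}$$

Write $\theta^2$ for the coordinatewise square. Since $X$ is independent of $b_j^0$, and of $Z$ given $\Pi$,

$$\mathbb E[\theta_{X_j}^2b_j^2]\le2\langle p,\theta^2\rangle\,\mathbb E(b_j^0)^2+2\,\mathbb E\big[\langle q_j,\theta^2\rangle(b_j-b_j^0)^2\big].$$

Let $h_j=\sum_i(\sqrt{q_j(i)}-\sqrt{p_i})^2\le\min(2,\mathrm{KL}(q_j\|p))$. Because $t_j=\langle q_j-p,\theta\rangle$, Cauchy–Schwarz gives $t_j^2\le2h_j\langle q_j+p,\theta^2\rangle$.

Now define

$$\omega_j=\frac{(b_j-b_j^0)^2+h_j}{7}\in[0,1],\qquad s_i=\mathbb E\sum_j\omega_jq_j(i),\qquad W=\sum_{i=0}^ks_i.$$

These quantities do not depend on $\Delta$. By (4), $W\le(2\ln2+1)TB/7\le TB/e$. Substituting into (5) bounds the divergence by

$$19\sum_{i=0}^k\big(s_i+p_i(M+TB)\big)\theta_i^2.$$

The weights in parentheses sum to at most $2(M+TB)$, and $\theta_i^2\le32\Delta_i^2+128\sum_lp_l\Delta_l^2$. The claimed inequality follows with

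$$m_i=p_iM+\max(s_i,p_iTB).$$

*Affordability.* This is immediate if $W=0$. Otherwise $s/W$ is a weighted average of the $q_j$. By convexity,

$$\sum_{i=0}^k\Big[s_i\ln\frac{s_i}{p_iW}-s_i+p_iW\Big]=W\,\mathrm{KL}(s/W\,\|\,p)\le\mathbb E\sum_j\omega_j\mathrm{KL}(q_j\|p)\le a.$$

Each bracket is nonnegative. It is also at least $s_i\ln(s_i/(p_iTB))$, since $eW\le TB$. This proves (2). ∎

**Step 3.** A single application of Fano's inequality sees only one scale of a seminorm. The next lemma adds the contributions of all scales, adapting ideas from [3, 4].

**Lemma 3.** *Let $\zeta$ be a random vector with $\mathrm{KL}(\zeta\,\|\,\zeta+\Delta)\le|\Delta|^2$ for every $\Delta\in\mathbb R^k$. Suppose $\Pr[\|\zeta\|>r]\le\varepsilon$, where $r>0$ and $0<\varepsilon\le1/4$. Then*

$$\max_{|z|\le1}\|z\|\le r\sqrt{12/\ln(1/\varepsilon)}\qquad\text{and}\qquad\mathbb E\|G\|\le129r.$$

*Proof.* Suppose $\|\Delta\|>2r$. The ball of radius $r$ has probability at least $1-\varepsilon$ under $\zeta$, and at most $\varepsilon$ under $\zeta+\Delta$. Therefore

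$$|\Delta|^2\ge(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}\ge\tfrac13\ln(1/\varepsilon).$$

This gives the first claim.

Write $\|z\|=\max_{v\in S}\langle v,z\rangle$ with $S$ symmetric. The first claim gives $|v|\le3r$ on $S$. By approximation from within, we may assume that $S$ is finite.

Let $V\in S$ maximize $\langle V,G\rangle$. Take independent copies $\zeta_0,\zeta_1,\dots$ of $\zeta$, independent of $G$. With $a_j=2^j/r$, consider the observations

$$O_j=\big(a_jV+\zeta_j,\ \mathbf 1[\|\zeta_j\|\le r]\big).$$

Put $V_j=\mathbb E[V\mid O_{\le j}]$ and $e_j=\mathbb E|V-V_j|^2$. Here $V_{-1}=\mathbb EV$ and $e_{-1}\le9r^2$.

*The errors are summable.* For a single copy $\zeta$, define

$$\psi(a)=\max_{v\in S}\Big(\langle\zeta,v-V\rangle-\frac a2|v-V|^2\Big)\in[0,2\|\zeta\|].$$

The maximizer $\hat v(a)$, with ties broken in a fixed order, is the least-squares estimate of $V$ from $aV+\zeta$. Substituting it into $\psi(a/2)$ gives

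$$\psi(a/2)-\psi(a)\ge\tfrac a4|\hat v(a)-V|^2.$$

Let $g_j=\mathbb E\big[|\hat v(a_j)-V|^2\,\mathbf 1[\|\zeta\|\le r]\big]$. Telescoping yields $\sum_ja_jg_j\le8r$.

One possible estimator uses least squares when the indicator in $O_j$ is one, and uses $V_{j-1}$ otherwise. The indicator is independent of $(V,O_{<j})$, so $e_j\le g_j+e_{j-1}/4$.

The sums $A_n=\sum_{j=0}^na_je_{j-1}$ thus satisfy $A_0\le9r$ and $A_{n+1}\le9r+16r+A_n/2$. Hence

$$\sum_{j\ge0}a_je_{j-1}\le50r.\tag{6}$$

In particular, $V_j\to V$ in mean square.

*The observations carry little information.* Given $O_{<j}$, compare the law of $a_jv+\zeta$ for each $v$ with that of $a_jV_{j-1}+\zeta$. The hypothesis bounds their divergence, and the indicator adds at most $\ln2$. So $I(V;O_j\mid O_{<j})\le1+a_j^2e_{j-1}$.

For $I_j=I(G;O_{\le j})\le I(V;O_{\le j})$, the chain rule and (6) give

$$\sum_jI_j/a_j\le2\sum_j(1/a_j+a_je_{j-1})\le104r.$$

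*Chaining.* A distribution with mean $z$ has divergence at least $|z|^2/2$ from the standard Gaussian. Therefore $\mathbb E\big|\mathbb E[G\mid O_{\le j}]\big|^2\le2I_j$, and

$$\mathbb E\|G\|=\sum_{j\ge0}\mathbb E\big\langle\mathbb E[G\mid O_{\le j}],V_j-V_{j-1}\big\rangle\le\sum_j\sqrt{2I_je_{j-1}}\le\sum_j\Big(\frac{I_j}{a_j}+\frac{a_je_{j-1}}2\Big)\le129r.\quad∎$$

*Proof of Theorem 1(a).* Stop the algorithm if it attempts more than $T$ reads, and let it output zero in that case. Choose $u=\mathbf 1$ if $\|\mathbf 1\|=0$. Otherwise let $u_0=1/p_0$ and $u_i=0$ for $i\ge1$. In both cases $(u_1,\dots,u_k)$ has seminorm zero.

Draw $\xi\sim N(0,\sigma^2I_k)$, where $\sigma^{-2}=2\cdot10^4\ln(2k/\delta)$. Let $\bar\xi$ be $\xi$ with its coordinates clipped to $[-1/100,1/100]$, and put $\mu(\xi)=(\frac12\mathbf 1)\oplus\bar\xi$. Run the algorithm on $\mathcal D_{\mu(\xi)}$ and define

$$\zeta=\nu-\tfrac12\mathbf 1-\xi.$$

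Each of the following has probability at most $\delta$:

- some coordinate is clipped;
- the query does not have profile $p$;
- it has profile $p$, but the algorithm fails;
- it has profile $p$, but the realized averages are farther than $CR(pN)$ from their parameters (Fact 1).

Thus $\Pr[\|\zeta\|>r+CR(pN)]\le4\delta$.

Let $m(\xi)$ be the demand from Theorem 2 at $\mu(\xi)$. By convexity, $\bar m=\mathbb E\,m(\xi)$ belongs to $\mathcal A_T$.

Fix any $\Delta\in\mathbb R^k$. Draw $\xi'\sim N(-\Delta,\sigma^2I_k)$ and then $\nu'\sim\mathcal O_{\mu(\xi'+\Delta)}$. The vector $\nu'-\frac12\mathbf 1-\xi'$ has the law of $\zeta+\Delta$. Data processing and the chain rule give

$$\mathrm{KL}(\zeta\|\zeta+\Delta)\le\frac{|\Delta|^2}{2\sigma^2}+\mathbb E_\xi\,\mathrm{KL}\big(\mathcal O_{\mu(\xi)}\|\mathcal O_{\mu(\xi+\Delta)}\big)\le C\sum_i(\bar m_i+\ell)\Delta_i^2.$$

Theorem 2 applies here because the clipped vectors differ by at most $\min(|\Delta_i|,1/50)$ in coordinate $i$.

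Put $w=C(\bar m+\ell\mathbf 1)$. Apply Lemma 3 to $\sqrt w\,\zeta$, with the seminorm $z\mapsto\|z/\sqrt w\|$ and $\varepsilon=4\delta$. Since $\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$, we obtain $R(\bar m+\ell\mathbf 1)\le C(r+R(pN))$. ∎

### 3.4 Discussion

The lower bound needs the groups to be arbitrary, since a small known workload can be materialized. It is also worst-case over values, so sparse or low-variance columns may be cheaper. Our algorithm examines the labels of all slots, and that computation is not charged. We have not optimized constants and make no claim about measured running times.

## 4 Extensions to Ordering

A chart can have the right order without having accurate values. Ordering therefore needs its own lower bounds, which we derive from Theorem 2 with $u=\mathbf 1$, again stopping the algorithm after $T$ reads.

We use one consequence of data processing. If an event has probability at least $0.65$ under $\mathcal O$ and at most $\varepsilon\le0.1$ under $\mathcal O'$, then

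$$\mathrm{KL}(\mathcal O\|\mathcal O')\ge0.65\ln(1/\varepsilon)-\ln2\ge\tfrac13\ln(1/\varepsilon).\tag{7}$$

### 4.1 Ordering at a Visual Resolution

**Problem 2.** For every table and every query of profile $p$, with probability at least $1-\delta$, output within $T$ reads a vector $\nu$ such that $\nu_i>\nu_j$ whenever $\mu_i>\mu_j+r$.

Define

$$\Psi(a)=\min\Big\{\Phi\big((a\,r^{-2}\ln(1/\delta_i))_{i\le k}\big):\ \delta_i>0,\ \textstyle\sum_i\delta_i\le\delta\Big\}.$$

> **Theorem 3 (Ordering with Resolution).** Suppose $r\le1/200$ and $p_iN\ge C\ell/r^2$ for all $i\ge1$. Every store that solves Problem 2 has $T\ge\Psi(c)$. The random store solves it in $O(\Psi(C))$ reads.

*Proof.* For the upper bound, replace each optimal $\delta_i$ by $\max(\delta_i,\delta/k)$. The demands do not increase and are now at most $p_iN$, while $\sum_i\delta_i\le2\delta$. By Lemma 1 and Hoeffding's inequality, all estimates are within $r/2$, except with probability $4\sum_i\delta_i^3\le\delta$.

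For the lower bound, let group $1$ have the largest $p_i$. For $\sigma\in\{0\}\times\{-1,1\}^{k-1}$, use the parameters $(\frac12\mathbf 1)\oplus2r\sigma$. With probability at least $1-\delta$, the query has profile $p$ and every realized average is within $r/4$ of its parameter. Comparing the output bars with bar $1$ therefore recovers $\sigma$ with probability at least $1-2\delta$.

Let $\sigma^i$ be $\sigma$ with coordinate $i\ge2$ flipped. Let $\varepsilon_i(\sigma)$ be the probability of recovering $\sigma$ when the truth is $\sigma^i$. For a fixed truth, distinct wrong answers are disjoint events. So the average of $\sum_i\varepsilon_i(\sigma)$ over $\sigma$ is at most $2\delta$. Fix a $\sigma$ for which this sum is at most $2\delta$.

Theorem 2 and (7) give a single $m\in\mathcal A_T$ with $m_i\ge c\,r^{-2}\ln(1/\varepsilon_i)$ for all $i\ge2$. Set $\delta_1=\delta/2$ and $\delta_i=\varepsilon_i/4$ for $i\ge2$. For a small enough constant, the demands $d_i=c\,r^{-2}\ln(1/\delta_i)$ satisfy $d_i\le m_i/2$ for $i\ge2$.

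By convexity, these demands use at most half the budget in (2). Since $d_1\le d_2$ and $p_1\ge p_2$, group $1$ costs no more than group $2$. Hence $d\in\mathcal A_T$. ∎

To obtain (1), take $M=0$ and equal fractions $p$. By symmetry and convexity, $\delta_i=\delta/k$ is optimal. For $g=ak\ell/(r^2T)$, condition (2) becomes $g\ln_+(g/(kpB))\le\ln(eP/T)$. The right side is $\Theta(\ln P)$ when $P\ge(k\ell/r^2)^2$ and $T=O(k\ell/r^2)$. The largest solution is therefore $g=\Theta\big(\ln P/\ln(1+\ln P/(kpB))\big)$.

### 4.2 Exact Ordering, Trends and Maps

Fix a graph on the groups with no isolated vertices. It is complete for a bar chart, a path for a trend line, and the adjacency graph for a map. Let $\eta_i$ be the smallest $|\mu_i-\mu_j|$ over the neighbors $j$ of $i$.

An algorithm is *sound* if, on every instance, it misorders an edge with probability at most $\delta$. It may give up, for example to scan the table instead. Define

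$$m_i^*=C\,\frac{\ell+\ln\ln(3/\eta_i)}{\eta_i^2},\qquad\Gamma=\ln\Big(e+\ln\frac{p_{\max}}{p_{\min}}\Big),$$

where the maximum and minimum range over $i\ge1$.

> **Theorem 4 (Exact Ordering).** Suppose $\eta_i>0$ and $p_iN\ge m_i^*$ for all $i\ge1$.
>
> (a) Let $\mu\in[1/4,3/4]^{k+1}$ have gaps $\eta_i\le1/100$. If a sound algorithm on any store outputs a chart within $T$ reads with probability at least $3/4$ under $\mathcal D_\mu$, then $T\ge\Phi\big((c\,\eta_i^{-2}\ln(1/\delta))_i\big)$.
>
> (b) The random store has a sound algorithm that does not know the gaps. On every instance with fractions $p_i=n_i/N$ and gaps $\eta_i$, with probability at least $1-\delta$ it outputs a correct chart within $O(\Gamma\,\Phi(m^*)+\ln\ln(eP))$ reads.

A draw from $\mathcal D_\mu$ has its nominal fractions and gaps up to a factor of two, with probability at least $1-\delta$. So the two parts concern the same instances. Unlike Theorem 3, they do not match exactly. They differ by the $\ln k$ and $\ln\ln(3/\eta_i)$ terms in the demand, the factor $\Gamma$, and the additive term.

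*Proof of (a).* Fix $i$ and its closest neighbor $j$, and note that $\eta_j\le\eta_i$. A shift of size $2\eta_i$ in coordinate $i$ reverses their order. Under either distribution, their realized averages have the order of their parameters, except with probability $\delta$.

The event of outputting the original order within $T$ reads thus has probability at least $3/4-2\delta$ before the shift, and at most $2\delta$ after it. By (7), the demand in Theorem 2 has $m_i\ge c\,\eta_i^{-2}\ln(1/\delta)$. The same demand serves every $i$. ∎

*Proof of (b).* We run the elimination scheme of [1] in rounds. A group is *active* while it has an unsettled edge. In round $t\ge1$:

1. Give each active group the demand $d_t=8\cdot4^t\lceil\ln(8kt^2/\delta)\rceil$. Give up if this exceeds its size.
2. Let $D_i^t$ be the largest demand given to group $i$ so far. Let $H$ be $\Phi(D^t)$ rounded up to a power of two and capped at $P$, with zero left unchanged.
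3. Serve active groups with $d_t\le p_i\max(2M,6HB)$ from memory and the first $\min(2H,P)$ pages, reusing earlier reads. Pass the other active groups to Lemma 1. Give up if some active group has fewer than $d_t/8$ samples.
4. Estimate each active group from the first $d_t/8$ bits of its tape. Settle every edge whose active endpoints have estimates more than $4\cdot2^{-t}$ apart.

When no group is active, output the latest estimates.

*Correctness.* The sequence of demands is determined by the tapes, which are independent of the labels. Lemma 1, the binomial bound and Hoeffding's inequality therefore apply in each round. Their failure probabilities sum to less than $\delta$. Outside these failures, every fetch succeeds and every round-$t$ estimate is within $2^{-t}$.

An edge settled in round $t$ then has gap greater than $2\cdot2^{-t}$, so all estimates from that round onward order it correctly. An edge with gap greater than $6\cdot2^{-t}$ is settled by round $t$. Consequently $D^t\le m^*$ throughout.

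*Reads.* Fix a positive value of $H$. Consider the rounds with this value that call Lemma 1, and let $t_0$ be the first. For a group passed to the lemma in round $t$, put

$$s_{it}=d_t-p_iM\ge d_t/2,\qquad\kappa_{it}=\frac{s_{it}}{p_iHB}>3,\qquad w_t=\frac{\sum_is_{it}\ln\kappa_{it}}{H\ln(eP/H)}.$$

The $s_{it}$ at least quadruple each round, and the largest demands are jointly affordable with $H$ reads. Thus $\sum_tw_t\le4/3$.

Let $j=t-t_0+1$. Since $d_{t_0}>6p_{\min}HB$, we have $\ln\kappa_{it}\ge\max(1,\,j-\ln(p_{\max}/p_{\min}))$. It follows that $\ln(j^2\kappa_{it})\le5\Gamma\ln\kappa_{it}$.

By (2), this round's demand is affordable with any integer $T'\le H$ that is at least $\max(H/j^2,5\Gamma w_tH)$. It is also affordable with $H$ itself. The call therefore costs $O(H/j^2+\Gamma w_tH+1)$.

The final $1$ is absorbed once $d_t\ge2\ln(eP)$, because then $w_tH\ge1$. There are at most $\ln\ln(eP)$ earlier rounds in the whole execution. The remaining terms, and the initial pages, cost $O(\Gamma H)$ for this value of $H$. Summing geometrically over $H\le2\Phi(m^*)$ proves the bound. ∎

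## 5 Related Work

**Approximate Query Processing.** The ordering problems and the use of active groups come from [1]. NeedleTail [5] reads dense blocks first and corrects the resulting bias. FastMatch [6] combines a shuffled layout with bitmap-guided skipping. Our upper bound uses these ideas, and determines what they can achieve for many groups at once. Narayanan et al. [7] prove instance optimality of block sampling among order-oblivious algorithms on a given layout. Space lower bounds are known for itemset sketches [8] and for approximate join queries [9]. These do not bound the reads from a large, arbitrarily encoded table.

**Communication Complexity.** Asymmetric communication is a standard route to cell-probe bounds [10]. Pătraşcu [11] treats lopsided set disjointness, and also uses the device of encoding a set of addresses jointly. Chakrabarti and Regev [12] proved the linear Gap-Hamming bound using correlated measures of product sets. See [13] for a recent proof.

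The closest work to Theorem 2 is by Hadar, Liu, Polyanskiy and Shayevitz [14]. They bound the divergence of a transcript by the squared correlation times the total information exchanged. They also use common randomness to move the base correlation, and select unusual blocks for their upper bound. Liu [15] treats biased bits. Both papers concern one parameter and total communication. Theorem 2 handles all groups with one demand vector and charges addresses, page contents and memory separately.

Theorem 2 is an analogue for data structures of the bandit change-of-measure inequality [16]. It is related in spirit to the lifting of adversary bounds [17].

**Probability.** The opposite orders in Lemma 2 are a discrete relative of the time-reversed coupling of Courtade, Fathi and Mikulincer [18]. In Lemma 3, summing least-squares errors across noise levels follows Zadik's Bayesian proof of the majorizing measure theorem [3], and chaining with mutual information follows [4]. Our version assumes only a divergence bound on shifts of the noise and a bound on its failure probability.

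## 6 Conclusions

For averages over arbitrary groups, random one-bit samples and a careful choice of pages match every data structure in every admissible seminorm, up to constants and two explicit additive terms. For ordering large groups at a small resolution, the additive terms disappear.

Two questions remain open. One is to close the logarithmic gaps for exact ordering. The other is to find the corresponding trade-off for short predicates, where there are too many queries to materialize but far fewer than all labelings.

## References

1. A. Kim, E. Blais, A. Parameswaran, P. Indyk, S. Madden, R. Rubinfeld. Rapid sampling for visualizations with ordering guarantees. arXiv:1412.3040.
2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
3. I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
4. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS 2018.
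5. A. Kim, L. Xu, T. Siddiqui, S. Huang, S. Madden, A. Parameswaran. Optimally leveraging density and locality to support LIMIT queries. arXiv:1611.04705.
6. S. Macke, Y. Zhang, S. Huang, A. Parameswaran. Adaptive sampling for rapidly matching histograms. arXiv:1708.05918.
7. S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.
8. E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS 2016.
9. T. Liu, C. Wang. Understanding the hardness of approximate query processing with joins. arXiv:2010.00307.
10. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
11. M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. arXiv:1010.3783.
12. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. arXiv:1009.3460.
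13. P. Sawettamalya, H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396.
14. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.
15. J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.
16. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
17. A. Anshu, S. Ben-David, S. Kundu. On query-to-communication lifting for adversary bounds. CCC 2021.
18. T. Courtade, M. Fathi, D. Mikulincer. Stochastic proof of the sharp symmetrized Talagrand inequality. *Comptes Rendus Mathématique*, 2024.
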